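# Reinforcement Learning from Partial Trajectories: The Price of Finite Memory in Linear POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Yang and Wang (2022) learn partially observed Markov decision processes (POMDPs) with a linear structure from three consecutive observations per episode. Their sample complexity scales as $\gamma^6/\epsilon^2$, where $\gamma$ bounds the left inverse of the observation operator. Methods that fit whole trajectories attain $\gamma^2/\epsilon^2$. We determine how much of this gap is forced by the data. For learners that run arbitrary policies but record only $w$ consecutive steps of each length-$H$ episode, the minimax sample complexity is
$$\frac{\gamma^2}{\epsilon^2}\cdot\min\Bigl\{\gamma^2,\ d_{\rm s}^{(1+o(1))H/w}\Bigr\},$$
up to logarithms and factors polynomial in the horizon, the dimensions and the number of actions. Here $d_{\rm s}$ is the state dimension, and the $o(1)$ term vanishes as $d_{\rm s}$ and $w/\log\gamma$ grow. With three observations the optimal power of $\gamma$ is four, already for six states and $H=O(\log^2\gamma)$. Every power between two and four is optimal for some window length.

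The proof has three parts: (i) a combination lock whose keys are loaded, scrambled and checked too far apart for one window to connect them, (ii) an exploration scheme that spans twice the window length by letting the policy act on observations that are not recorded, and (iii) a backward recursion that evaluates all policies from differences of expected rewards.

## 1 Introduction

A good policy for a POMDP may need the entire history, but the data from which it is learned can be much shorter. Cai et al. (2022) show this for infinite observation and state spaces. Their algorithm, OP-TENET, estimates a finite-memory Bellman operator from one triple $(o_{h-1},o_h,o_{h+1})$ per episode. Their guarantee grows as the sixth power of the conditioning constant $\gamma$. Later algorithms fit entire trajectories and need only the second power (Chen et al., 2022), which is optimal (Chen et al., 2023). These results leave open whether finite-memory estimation is inherently more expensive and, if so, how much memory removes the expense.

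Control makes the question delicate. A short window relates two noisy readings of the hidden state, which suggests a cost of $\gamma^4$. However, the policy sees the whole history and can pass information into the window through its effect on the environment. A lower bound must account for every such channel, and an optimal algorithm must exploit them.

We prove three results. First, any learner that records $w$ consecutive steps can be forced to pay the fourth power of $\gamma$ once $H$ exceeds a constant times $(w+\log\gamma)\log\gamma$. Thus no change to the estimator, discriminator or exploration rule of OP-TENET can match whole-trajectory methods. Second, three observations suffice for the fourth power, under the assumptions of Cai et al. and without their kernel eigenvalue condition. Third, longer windows interpolate between the two powers. The overhead over $\gamma^2/\epsilon^2$ is at most $d_{\rm s}^{H/(w-1)}$, and the lower bound matches the leading constant in this exponent.

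### 1.1 Related Work

Estimation from triples goes back to spectral methods for hidden Markov models (Hsu et al., 2012). Jin et al. (2020) combine it with exploration in tabular POMDPs, and Cai et al. (2022) and Wang et al. (2022) extend it to linear and low-rank models. The last two bounds have total degree six in the conditioning constants. Liu et al. (2022) instead use the likelihood of whole trajectories, for which Chen et al. (2022) obtain degree two. The closest lower bound is that of Chen et al. (2023). It has degree two and applies to all learners, so it cannot separate the two kinds of data. We know of no earlier separation, nor of an earlier upper bound that improves with the window length in this way.

Sharan et al. (2017) study window lengths for uncontrolled hidden Markov models whose emissions are not invertible. Efroni et al. (2022) and Jordan and Kamgarpour (2026) study settings in which the *policy* has short memory. Our policies are unrestricted.

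Our construction combines the parity chain of Mossel and Roch (2005) with a combination lock (Krishnamurthy et al., 2016). As in Chen et al. (2023), the lock is entered with probability of order $\epsilon$ and is seen through a weak sensor. Its analysis uses the second-moment argument behind the leftover hash lemma (Impagliazzo et al., 1989). The upper bounds use barycentric spanners (Awerbuch and Kleinberg, 2008), which Golowich et al. (2022) apply to policy covers and Liu and Moitra (2025) apply to low-rank sequence models. We also borrow the elliptical potential argument (Dani et al., 2008), the latent index of a low-rank transition (Agarwal et al., 2020), backward induction from a cover (Bagnell et al., 2003), and the pairing of online estimation with experiment design (Foster et al., 2021).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $o_{t:h}=(o_t,\dots,o_h)$. An unmarked norm is the $L^1$ norm of a density, or the total variation norm of a signed measure. An operator between $L^1$ spaces also acts, with the same norm, on the relevant coordinates of a joint density. The density of $X$ *weighted by* $Y$ is the density of the measure $C\mapsto\mathbb E[Y\mathbf 1\{X\in C\}]$. We write $\rm poly$ for a factor $(2HAd_{\rm s}d_{\rm o})^{O(1)}$, and $\widetilde{\rm poly}$ when powers of $\log(\gamma/\epsilon)$ are also allowed.

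## 2 Background

### 2.1 POMDPs

An episode has $H$ steps and starts from $s_1\sim\mu$. At step $h$ the agent sees $o_h\sim\mathcal E_h(\cdot\mid s_h)$, takes one of $A$ actions, and earns $r_h=r(o_h,a_h)\in[0,1]$. The next state is $s_{h+1}\sim\mathcal T_h(\cdot\mid s_h,a_h)$. The spaces $\mathcal S$ and $\mathcal O$ may be infinite, and all kernels have densities. Steps $0$ and $H+1$ are dummy steps with one state and one observation.

A policy maps observation histories to actions, and a mixing policy is a random choice of policy. The kernels are indexed by an unknown $\theta^*$ in a known class $\Theta$. As in Cai et al. (2022), $r$, $\mu$ and $\mathcal E_1$ are common to the class. We write $J(\theta,\pi)$ for the expected total reward.

### 2.2 Linear Function Approximations

Let $\rho^{\theta,\pi}_{h,a,a'}$ be the law of $(o_{h-1},o_h,o_{h+1})$ when $\pi$ is followed before step $h-1$ and the actions $a,a'$ are then forced.

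**Assumption 2.1 (Linear Structure).** There are densities $\psi_1,\dots,\psi_{d_{\rm s}}$ on $\mathcal S$ such that the following hold for all candidates and mixing policies.

(a) The density $\mu$ and every $\mathcal T^\theta_h(\cdot\mid s,a)$ lie in the convex hull of $\psi$.

(b) So does the law of $s_h$ given $o_{h+1}$, when $a_h$ is forced.

(c) For each $h\in[H]$, the laws $\rho^{\theta,\pi}_{h,a,a'}$ together span a space of dimension at most $d_{\rm o}$.

**Assumption 2.2 (Invertibility).** Let $\mathbb O^\theta_h$ map a state density to its observation density. There is a linear operator $\mathbb Z^\theta_h:L^1(\mathcal O)\to L^1(\mathcal S)$ of norm at most $\gamma$ such that $\mathbb Z^\theta_h\mathbb O^\theta_h$ is the identity on the span of $\psi$.

Both follow from the first two assumptions of Cai et al. (2022). At the dummy steps, $\mathbb Z$ is the identity.

### 2.3 Finite-Memory Data

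**Definition 2.3 (Window Learner).** An *experiment* $e=(\pi,W)$ consists of a mixing policy and an interval $W\subset[H]$ of at most $w$ steps. Its *record* is $(o_h,r_h)_{h\in W}$, with law $P^e_\theta$. Before each episode, a *$w$-window learner* chooses an experiment using its earlier records and private randomness. It then receives the record. We let $N_w(\Theta,\epsilon)$ be the least number of episodes with which such a learner outputs an $\epsilon$-optimal policy with probability at least $2/3$ for every $\theta^*\in\Theta$.

The policy reads the whole history while it runs, and the learner has unlimited computation. The learner knows every action that is fixed in advance or determined by the window. Other actions are not recorded, since a policy could use them to copy out the earlier history. OP-TENET and the algorithm of Jin et al. (2020) are $3$-window learners.

## 3 Construction and Algorithms

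Section 3.1 describes the hard instance. Sections 3.2 and 3.3 give the two algorithms that together match it.

### 3.1 Delayed Parity Lock

Fix $n\ge1$ and set
$$q=2^n,\quad S=2(q+1),\quad \kappa=2/\gamma,\quad L=\lceil4\log_2\gamma\rceil,\quad B=\Bigl\lfloor\frac{H-1}{2w+2n+L}\Bigr\rfloor .$$

The state is $(z_h,x_h)$, with a register $z_h\in\mathbb F_2^n\cup\{\dagger\}$ and a bit $x_h$. The value $\dagger$ is absorbing, and any other value is *live*. Initially $z_1=0$ with probability $8\epsilon$, and $z_1=\dagger$ otherwise. The bits $x_1,\dots,x_{H-1}$ are independent and fair. The last bit $x_H$ is $1$ if $z_H$ is live and is fair otherwise.

The observation is $(y_h,x_h)$. With probability $\kappa$ the sensor copies the register, so $y_h=z_h$. Otherwise $y_h$ is uniform on its $q+1$ values. The actions are $0$ and $1$, and the reward is $x_h$.

Steps $1,\dots,H-1$ consist of some idle steps followed by $B$ blocks. The parameter is $\theta=(\theta_1,\dots,\theta_B)$ with $\theta_j\in\mathbb F_2^{n\times L}$. Block $j$ has five stages.

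| Stage | Length | Update of a live register at the stage's $i$-th step |
|---|---|---|
| load | $n$ | overwrite bit $i$ with $x_h$ |
| wait | $w$ | none |
| mix | $L$ | add $x_h$ times column $i$ of $\theta_j$ |
| wait | $w$ | none |
| check | $n$ | move to $\dagger$ unless $a_h$ equals bit $i$ |

If $u_j$ and $X_j$ are the bits seen while loading and mixing, the check asks for the *key* $v_j=u_j+\theta_jX_j$. Let ${\rm sur}_\theta(\pi)$ be the probability that $z_H$ is live given $z_1=0$. Then
$$J(\theta,\pi)=H/2+4\epsilon\cdot{\rm sur}_\theta(\pi).\tag{3.1}$$
A policy that knows $\theta$ computes every key and has ${\rm sur}_\theta=1$.

The model is tabular, so Assumption 2.1 holds with one-hot bases, $d_{\rm s}=S$ and $d_{\rm o}=S^3$. If $U$ is the uniform stochastic matrix, the sensor matrix $\kappa I+(1-\kappa)U$ has inverse $\kappa^{-1}(I-(1-\kappa)U)$. This inverse has norm at most $\gamma$, which gives Assumption 2.2. The kernel condition of Cai et al. also holds, with eigenvalue one for the indicator kernel.

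We compare with a *null model*, indexed by $0$, in which every mixing step replaces a live register by a fresh uniform vector. Its keys are uniform and independent of each other and of $x_{1:H-1}$.

### 3.2 Optimism with Three Observations

By Auerbach's lemma (Section C), the span in Assumption 2.1(c) has a basis of unit vectors $e_i$ whose coordinates are integrals against functions $|u_i|\le1$. We estimate a triple law by $\sum_i\hat u_ie_i$, where $\hat u_i$ is the empirical mean of $u_i$.

**Algorithm 1.** Start from $\Theta_1=\Theta$. For $k=1,\dots,K_0$:

1. Choose $\theta_k\in\Theta_k$ and $\pi_k$ that maximize $J$ to within $\epsilon/4$.
2. Estimate every $\rho^{\theta^*,\pi_k}_{h,a,a'}$ to accuracy $\delta$, and $J(\theta^*,\pi_k)$ to accuracy $\epsilon/4$.
3. Let $\Theta_{k+1}$ contain those $\theta\in\Theta_k$ whose triple laws under $\pi_k$ are within $\delta$ of the estimates.

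Output the $\pi_k$ with the largest estimated value.

The data are of the same kind as in OP-TENET. The confidence set, however, constrains the triple laws themselves, so its radius carries no factor $\gamma$.

### 3.3 Exploration via Certificates

A finite mixture $P$ of candidates is the process that draws a candidate and runs it for the whole episode. It has record laws $P^e$ and values $J(P,\pi)$. We say that $\theta$ *$\delta$-matches* $P$ on a list of experiments if $\|P^e_\theta-P^e\|\le\delta$ for each $e$ in the list. Lemma 4.6 supplies a short list $\mathcal D(P)$ on which matching certifies the values of all policies.

**Algorithm 2.** Put the uniform prior on the finite net $\Theta_\eta$ of Lemma C.3. For $k=1,\dots,K$:

1. Let $P_k$ be the posterior mixture.
2. Run a uniformly random experiment from $\mathcal D(P_k)$ and update the posterior.

For a uniformly random $k$, output an $\epsilon/4$-optimal policy for $P_k$.

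## 4 Theory

Section 4.1 states the bounds, and Section 4.2 reduces them to three lemmas.

### 4.1 Sample Efficiency

**Theorem 4.1 (Lower Bound).** Suppose that $B\ge2$, $\gamma\ge8HS$ and $0<\epsilon\le1/16$. The class in Section 3.1 satisfies
$$N_w(\Theta,\epsilon)\ \ge\ \frac{2^{-17}}{(HS)^4}\cdot\frac{\gamma^2}{\epsilon^2}\cdot\min\{\gamma^2,\ q^{2B}\}.$$

**Theorem 4.2 (Upper Bound).** Under Assumptions 2.1 and 2.2, for $3\le w\le H$ and $0<\epsilon\le1/2$,
$$N_w(\Theta,\epsilon)\ \le\ \widetilde{\rm poly}\cdot\frac{\gamma^2}{\epsilon^2}\cdot\min\bigl\{\gamma^2,\ d_{\rm s}^{H/(w-1)}\bigr\}.$$

The upper bound does not depend on the size of $\mathcal S$, $\mathcal O$ or $\Theta$. In the lower bound, take $n=1$, $w=3$ and $B=\lceil\log_2\gamma\rceil$. This gives $\widetilde\Omega(\gamma^4/\epsilon^2)$ with six states, six observations, two actions and horizon $O(\log^2\gamma)$. Hence the sixth power of Cai et al. can be lowered to the fourth with their data, and no further.

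**Corollary 4.3 (Optimal Exponent).** Fix $\epsilon=1/16$ and $A=2$. Let $N^*_w$ be the supremum of $N_w$ over classes with parameters $H$, $d_{\rm s}$, $d_{\rm o}=d_{\rm s}^3$ and $\gamma$. Let $\gamma\to\infty$ with $H,d_{\rm s}=\gamma^{o(1)}$, $d_{\rm s}\to\infty$ and $w/\log\gamma\to\infty$. Then
$$\frac{H\log d_{\rm s}}{w\log\gamma}\to\lambda\in(0,\infty]\qquad\text{implies}\qquad N^*_w=\gamma^{2+\min\{\lambda,2\}+o(1)}.$$

*Proof.* Take the largest $n$ with $S\le d_{\rm s}$. Then $\log q\sim\log d_{\rm s}$, $n+L=o(w)$ and $H/w\to\infty$, so $2B\sim H/w$. Apply the two theorems. ∎

Our bounds concern sample complexity only, and we have not optimized the polynomial factors. When $w=O(\log\gamma)$ and the horizon is too short for $q^{B}\ge\gamma$, the two exponential terms need not match.

### 4.2 Proof Sketch

In the lock, two informative sensor readings occur with probability of order $\gamma^{-2}$, up to powers of $H$. A single reading can help in only one way: the policy uses it to guess a key, and the learner sees the effect on the last reward. That effect must survive all the other checks, which costs about $q^{-B}$. The first lemma makes this precise.

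**Lemma 4.4 (Information per Episode).** Under the conditions of Theorem 4.1, let $b=HS/\gamma$ and let $\theta$ be uniform. Every experiment $e$ and mixing policy $\pi$ satisfy
$$\mathbb E_\theta\,{\rm KL}(P_0^e\,\|\,P^e_\theta)\le2^{12}\epsilon^2b^2\max\{b^2,q^{-2B}\},\qquad\mathbb E_\theta\,{\rm sur}_\theta(\pi)\le1/3 .$$

The proof is in Section B. For the upper bound, Algorithm 1 inverts the observation operator once on each side of a transition.

**Lemma 4.5 (Three Observations).** With suitable $\delta$ and $K_0$, Algorithm 1 uses $\widetilde{\rm poly}\cdot\gamma^4/\epsilon^2$ episodes and outputs an $\epsilon$-optimal policy with probability at least $2/3$.

The proof is in Section D. The last lemma pays for only one inversion.

**Lemma 4.6 (Certificate).** Let $m=\lfloor H/(2(w-1))\rfloor$. Every finite mixture $P$ of candidates has a list $\mathcal D(P)$ of at most $\rm poly$ experiments such that any $\theta\in\Theta$ that $\delta$-matches $P$ on the list satisfies
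$$\sup_\pi|J(\theta,\pi)-J(P,\pi)|\le{\rm poly}\cdot d_{\rm s}^m\gamma\delta .$$

The proof is in Section E. We first certify the state distributions of all policies that erase their memory every $2(w-1)$ steps. Each erasure loses at most a factor $d_{\rm s}$ in the probability of reaching any set of states, so these policies provide a cover. A backward recursion then certifies all policies.

## A Proofs of the Theorems

### A.1 Proof of Theorem 4.1

Draw $\theta$ uniformly and run a successful $K$-episode learner, either on $\theta$ or on the null model. By (3.1), its output is $\epsilon$-optimal for $\theta$ exactly when ${\rm sur}_\theta\ge3/4$. In the first run this event has probability at least $2/3$. In the second run the output is independent of $\theta$, so Lemma 4.4 and Markov's inequality bound the probability by $1/2$.

By Pinsker's inequality, the KL divergence of the second joint law from the first is at least $1/18$. In the null run the experiments are independent of $\theta$. The chain rule and Lemma 4.4 therefore give
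$$1/18\le K\cdot2^{12}\epsilon^2b^2\max\{b^2,q^{-2B}\}.$$
Substituting $b=HS/\gamma$ proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Lemma 4.5 gives the first term of the minimum. For the second, run Algorithm 2 with $\delta=\epsilon/({\rm poly}\cdot d_{\rm s}^m\gamma)$, chosen so that the error in Lemma 4.6 is at most $\epsilon/8$. Let $N_0={\rm poly}$ bound the length of the lists.

Suppose first that $\theta^*\in\Theta_\eta$. The product of the posterior predictive likelihoods is the prior average of the likelihood, which is at least $1/|\Theta_\eta|$ times the true likelihood. Hence
$$\sum_{k\le K}\mathbb E\,{\rm KL}(P^{e_k}_{\theta^*}\,\|\,P_k^{e_k})\le\log|\Theta_\eta| .$$
By the inequalities of Pinsker and Markov, for uniform $k$ the true model fails to $\delta$-match $P_k$ on $\mathcal D(P_k)$ with probability at most $2N_0\log|\Theta_\eta|/(K\delta^2)$. This is at most $1/6$ when $K\ge12N_0\log|\Theta_\eta|/\delta^2$. When the models match, the output is $\epsilon/2$-optimal.

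For general $\theta^*$, pass to its representative in the net. This changes the law of the whole run by at most $K\eta$ and each value by at most $H\eta$. It suffices to have $K\eta\le1/6$ and $H\eta\le\epsilon/4$. By Lemma C.3 the required $K$ grows only logarithmically in $1/\eta$, so both conditions can be met with $K=\widetilde{\rm poly}/\delta^2$. Finally, $2m\le H/(w-1)$. ∎

## B Proof of Lemma 4.4

By convexity we may take the policy to be deterministic. Let $I$ be the set of steps at which the sensor copies the register. By *noise* we mean the uniform symbols that the sensor uses at other steps and the coin used for $x_H$. Put $\xi=(3B2^{-L})^{1/2}$, and note that $S\xi\le b^2\le1/64$.

**Lemma B.1 (Hashing).** Let $\mathcal J$ be a set of blocks. Let $f\in[0,1]$ be a function of $x_{1:H-1}$, the noise and the keys $(v_j)_{j\in\mathcal J}$, with no other dependence on $\theta$. Condition on any bits and noise that include no mixing bit of a block in $\mathcal J$. Then the means of $f$ under $\theta$ and under the null differ by at most $\xi$ in root mean square over $\theta$.

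*Proof.* By Jensen's inequality we may condition on all the noise and all bits except $X=(X_j)_{j\in\mathcal J}$. Let $f_0(X,v)$ be $f(X,v)$ minus its mean over uniform $v$. With $X'$ an independent copy of $X$, the mean square difference is
$$\mathbb E_{X,X',\theta}\bigl[f_0(X,v^\theta(X))\,f_0(X',v^\theta(X'))\bigr].$$
If $X_j$ and $X_j'$ are distinct and nonzero for every $j$, the two key tuples are independent and uniform, so the expectation over $\theta$ vanishes. The remaining event has probability at most $3B2^{-L}$. ∎

Let $p^I_\theta$ be the density of the recorded observations given $z_1=0$ and $I$, relative to the uniform law. Let $\Delta_I$ be the root mean square of $p^I_\theta-p^I_0$ over $\theta$ and a uniform record.

Call a recorded coordinate *free* unless it is $x_H$ or some $y_t$ with $t\in I$. The free coordinates are independent and uniform. Thus $p_\theta^I$ is the conditional probability of the other coordinates given the free ones, multiplied by the number of their possible values. In particular,
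$$\Delta_I\le2(q+1)^{|I|}.\tag{B.1}$$

We claim that $\Delta_\varnothing\le S\xi$ and $\Delta_{\{t\}}\le S\xi+q^{1-B}$. If every recorded coordinate is free, then $\Delta_I=0$. Otherwise one of four cases applies. Call $t$ *interior* if $t-1$ and $t$ are both mixing steps.

**Case 1: $H\in W$, and $I$ is empty or $t$ is not interior.** The last waiting stage keeps all mixing steps out of $W$. The observations and actions are functions of the bits, the noise and the keys, and these functions do not depend on $\theta$. Lemma B.1 gives $\Delta_I\le S\xi$.

**Case 2: $H\in W$ and $t$ is interior.** Now $t\notin W$, and $p^I_\theta=1\pm\varsigma_\theta$, where $\varsigma_\theta$ is the survival probability given the free coordinates. For $y\in\mathbb F_2^n$, let $\varsigma^y_\theta$ be the same probability when the policy is shown the constant $y$ in place of $y_t$. A surviving run has $y_t\in\mathbb F_2^n$, so $\varsigma_\theta\le\sum_y\varsigma^y_\theta$, and likewise under the null. The modified policy reads only bits and noise, so $\varsigma^y_0=q^{-B}$. Therefore
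$$|\varsigma_\theta-\varsigma_0|\le\max\{\varsigma_\theta,\varsigma_0\}\le q^{1-B}+\sum_y|\varsigma^y_\theta-\varsigma^y_0| .$$
Lemma B.1 gives $\Delta_I\le q^{1-B}+q\xi$.

**Case 3: $H\notin W$, $t\in W$, and $t$ is after the first mixing step of some block $j$ but not after its first check step.** The first waiting stage places $W$ after the load stage of block $j$. Whether $z_t$ is live is decided before that block. Hence $u_j$ is uniform and independent of liveness, of $X_j$ and of the free coordinates. In both models, $z_t$ is therefore independent of the free coordinates and is uniform on $\mathbb F_2^n$ when live. Apply Lemma B.1 to the indicator of liveness, with $\mathcal J=[j-1]$. This gives $\Delta_I\le S\xi$.

**Case 4: $H\notin W$, $t\in W$, and Case 3 fails.** Let $\mathcal J$ contain the blocks whose check began before $t$. Then $z_t$ is a function of the bits, the noise and the keys in $\mathcal J$. The second waiting stage keeps the mixing steps of these blocks out of $W$. Lemma B.1 gives $\Delta_I\le S\xi$.

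This proves the claim. Now average over $I$, using $\Pr(I)\le\kappa^{|I|}$, $H\kappa(q+1)=b$ and (B.1). Given $z_1=0$, the record densities differ in root mean square by at most
$$S\xi+H\kappa q^{1-B}+2\sum_{j\ge2}\frac{b^j}{j!}\le3b^2+bq^{-B}\le4b\max\{b,q^{-B}\}.$$

Given $z_1=\dagger$, the record density is the same in all models and is at least $(1-\kappa)^H\ge1/2$. The unconditional density is thus at least $1/4$. The rewards are determined by the observations. Bounding KL by $\chi^2$ gives
$$\mathbb E_\theta\,{\rm KL}(P_0^e\,\|\,P_\theta^e)\le4\,(8\epsilon)^2\cdot16\,b^2\max\{b^2,q^{-2B}\},$$
which is the first statement.

When $I=\varnothing$, every policy survives the null model with probability $q^{-B}$. Lemma B.1 then gives
$$\mathbb E_\theta\,{\rm sur}_\theta(\pi)\le H\kappa+q^{-B}+\xi\le\tfrac1{24}+\tfrac14+\tfrac1{64}<\tfrac13.\qquad∎$$

## C Auxiliary Lemmas

We use two standard facts about a normed space of dimension $d$.

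- **Auerbach's lemma.** There is a basis of unit vectors whose coordinate functionals have norm one. In a subspace of $L^1$, the Hahn–Banach theorem represents these functionals by functions bounded by one.
- **Spanners** (Awerbuch and Kleinberg, 2008). Every bounded set contains at most $d$ linearly independent elements that express each of its elements with coefficients in $[-2,2]$.

By Assumption 2.1(a), the transition into $s_h$ can be realized by drawing a *latent index* $i_h\in[d_{\rm s}]$ and then $s_h\sim\psi_{i_h}$. We omit $\theta$ from operators when it is fixed. There are two inversion rules.

**Forward rule.** The operator $\mathbb Z_h$ maps the joint density of $o_h$ and any variables from earlier steps to the joint density of $s_h$ and those variables. Indeed, the latter lies in the span of $\psi$ as a function of $s_h$.

**Backward rule.** Suppose that $a_h$ is forced and that later actions depend only on $o_{h+1},o_{h+2},\dots$. Then $\mathbb Z_h$ maps the density of $(o_h,o_{h+1:H})$ to that of $(s_h,o_{h+1:H})$. Indeed, by Assumption 2.1(b), the density of $(s_h,o_{h+1})$ lies in the span of $\psi$ as a function of $s_h$. Applying $\mathbb Z_{h+1}$ gives the same property for $(s_h,s_{h+1})$, and hence for $(s_h,o_{h+1:H})$. Finally, $o_h$ is independent of $o_{h+1:H}$ given $s_h$.

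A *policy from $t$* chooses the actions at steps $t,t+1,\dots$ and reads only $o_t,o_{t+1},\dots$. A *plan at $h$* is a pair $\sigma=(a,\pi')$ of a forced action at step $h$ and a policy from $h+1$. Fix an action $a^\circ$, and let $\pi^\circ$ always play it. Let $\pi^{h,a}$ follow $\pi$ before step $h$, play $a$ at step $h$, and then play $a^\circ$. Put $Y_h=\sum_{j>h}r_j$ and $D=d_{\rm s}d_{\rm o}$.

**Lemma C.1 (Common Subspaces).** There are spaces $U_h,U_h',U''_h$ of dimension at most $D$ with the following properties under every candidate, and hence under every mixture.

(a) Under $\pi^{h,a}$, the density of $o_{1:h+1}$ lies in $U_h$ as a function of $(o_h,o_{h+1})$, for almost every $o_{1:h-1}$.

(b) If a plan at $h$ is used, the density of $o_h$ weighted by $Y_h$ lies in $U''_h$. If $a_{h-1}$ is also forced, the density of $(o_{h-1},o_h)$ weighted by $Y_h$ lies in $U'_h$.

*Proof.* Each triple law has rank at most $d_{\rm s}$ across each of its two cuts, because it factors through a latent index. Choose at most $d_{\rm o}$ triple laws that span all those centered at $h$, and collect their factors. This gives spaces of dimension at most $D$ such that every $\rho^{\theta,\pi}_{h,a,a'}$ lies in both $U''_{h-1}\otimes U_h$ and $U'_h\otimes L^1(\mathcal O)$.

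By the backward rule, the density of $(s_{h-1},o_h,o_{h+1})$ lies in $L^1(\mathcal S)\otimes U_h$. So the law of $(o_h,o_{h+1})$ given $s_{h-1}$ and any two actions lies in $U_h$ almost surely. Averaging over $s_{h-1}$ given the history proves (a).

For (b), the function $\mathbb E[Y_h\mid s_{h+1}]$ is bounded. By the forward rule, weighting by it has the same effect as weighting by a bounded function of $o_{h+1}$, namely its image under the adjoint of $\mathbb Z_{h+1}$. The two densities are therefore partial integrals of the triple laws centered at $h+1$ and $h$, respectively. For $h=H$ both vanish. ∎

For a candidate $\theta$, define
$$(\mathbb M_{h,a}f)(o,s')=\int f(s)\,\mathcal E_h(o\mid s)\,\mathcal T_h(s'\mid s,a)\,{\rm d}s,\qquad\mathbb R_{h,a}X=\mathbb Z_{h+1}X-\mathbb M_{h,a}\mathbb Z_hX^{(1)} .$$
Here $X$ is a function of $(o_h,o_{h+1})$, and $X^{(1)}$ is its integral over $o_{h+1}$. The residual operator $\mathbb R_{h,a}$ has norm at most $2\gamma$. By the forward rule, it annihilates the functions in Lemma C.1(a) that come from $\theta$.

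**Lemma C.2 (Error Recursion).** Let $P^\pi_h$ be the density of $o_{1:h}$ under a mixture $P$, and put $\Xi^\pi_h=\mathbb Z_h(P^\pi_h-P^\pi_{\theta,h})$. Then
$$\Xi^{\pi^{h,a}}_{h+1}=\mathbb M_{h,a}\Xi^\pi_h+\mathbb R_{h,a}P^{\pi^{h,a}}_{h+1},\tag{C.1}$$
$$\|P^\pi_H-P^\pi_{\theta,H}\|\le\sum_{h\in[H]}\sum_a\|\mathbb R_{h,a}P^{\pi^{h,a}}_{h+1}\| .\tag{C.2}$$

*Proof.* For (C.1), expand $\mathbb R_{h,a}$ on $P$ and subtract the same expression for $\theta$, which is zero. Next, $\Xi^\pi_{h+1}=\sum_a\mathbf 1\{\pi(o_{1:h})=a\}\,\Xi^{\pi^{h,a}}_{h+1}$. The operator $\sum_a\mathbf 1\{\pi=a\}\mathbb M_{h,a}$ is a Markov kernel and so a contraction. Since $\Xi_1=0$ and $\mathbb Z_{H+1}$ is the identity, summing over $h$ gives (C.2). ∎

**Lemma C.3 (Net).** For $\eta\in(0,1)$ there is $\Theta_\eta\subset\Theta$ with
$$\log|\Theta_\eta|\le HAD^2\log(1+8HAD\gamma/\eta)$$
such that every candidate has a representative in $\Theta_\eta$ whose trajectory law is within $\eta$ of its own under every policy.

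*Proof.* Put $\zeta=\eta/(2HA\gamma)$. Partition the unit ball of each $U_h$ into at most $(1+4D/\zeta)^D$ cells of diameter at most $\zeta/D$. For each $\theta,h,a$, take an Auerbach basis of $U_h\cap\ker\mathbb R^\theta_{h,a}$ and pad it with zeros to length $D$. Keep one candidate for each pattern of cells that occurs.

If $\theta$ and $\theta'$ have the same pattern, then $\|\mathbb R^{\theta'}_{h,a}X\|\le2\gamma\zeta\|X\|$ for all $X\in U_h\cap\ker\mathbb R^\theta_{h,a}$. Lemma C.1(a) and (C.2) finish the proof. ∎

## D Proof of Lemma 4.5

By Hoeffding's inequality, ${\rm poly}\cdot K_0\log(2K_0)/\delta^2$ episodes make all estimates accurate with probability at least $2/3$, provided $\delta\le\epsilon$. Work on this event. Then $\theta^*$ is never eliminated, so $J(\theta_k,\pi_k)$ is at least the optimal value minus $\epsilon/4$.

Apply (C.2) with $P=P_{\theta^*}$ and $\theta=\theta_k$. In its $h$-th term, condition on $s_{h-1}$ and sum over the possible actions $a_{h-1}$. By the triangle inequality, the term is at most the sum of the norms of $\mathbb R^{\theta_k}$ applied to the true laws of $(s_{h-1},o_h,o_{h+1})$. The backward rule for $\theta^*$ then gives
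$$J(\theta_k,\pi_k)-J(\theta^*,\pi_k)\le H\gamma\sum_{h,a,a'}\bigl\|\mathbb R^{\theta_k}_{h,a'}\,\rho^{\theta^*,\pi_k}_{h,a,a'}\bigr\| .\tag{D.1}$$
For $j<k$, the triple laws of $\theta_k$ and $\theta^*$ under $\pi_j$ differ by at most $2\delta$. Hence $\|\mathbb R^{\theta_k}_{h,a'}\rho^{\theta^*,\pi_j}_{h,a,a'}\|\le4\gamma\delta$.

Let $v_k\in[-1,1]^d$, with $d=HA^2d_{\rm o}$, list the Auerbach coordinates of the true triple laws under $\pi_k$. Put $\Lambda_k=\delta^2I+\sum_{j<k}v_jv_j^\top$. The determinant at least doubles whenever $v_k^\top\Lambda_k^{-1}v_k>1$, and it grows in total by a factor of at most $(1+K_0/\delta^2)^d$. So for a suitable $K_0=O(d\log(2d/\delta))$, some round has $v_k^\top\Lambda_k^{-1}v_k\le1$.

In that round, set $c_j=v_j^\top\Lambda_k^{-1}v_k$ and $z=\delta\Lambda_k^{-1}v_k$. Then
$$v_k=\sum_{j<k}c_jv_j+\delta z,\qquad\|c\|_2^2+\|z\|_2^2\le1 .$$
Thus (D.1) is at most $H^2A^2(4\sqrt{K_0}+2\sqrt{d_{\rm o}})\gamma^2\delta$. This is at most $\epsilon/4$ for $\delta=\epsilon/(\widetilde{\rm poly}\cdot\gamma^2)$. So $\pi_k$ is $\epsilon/2$-optimal, and the final selection loses at most $\epsilon/2$. ∎

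## E Proof of Lemma 4.6

Fix $P$ and put $\ell=w-1$. To *test* a mixing policy is to add it to $\mathcal D(P)$ with every window of length $w$. All tests below are chosen from $P$ and the common subspaces alone. The candidate $\theta$ is any one that $\delta$-matches $P$ on the final list, and all operators belong to $\theta$.

We write $f\approx g$ for $\|f-g\|\le{\rm poly}\cdot\gamma\delta$. Errors are multiplied by a polynomial only a bounded number of times. Across time steps they are only added.

Let $F_h(\pi)$ be the density of $o_h$ under $P$. By Lemma C.1(a), these densities lie in a space of dimension at most $D$, as do their versions weighted by a function of the past. Let $\nu^\pi_h$ be the density of $s_h$ under $\theta$. For a policy $\pi$ from $t$, let $\mathbb K^\pi_{t,h}$ be the Markov operator from $s_t$ to $s_h$ under $\theta$, and let $\omega\pi$ follow $\omega$ before step $t$ and $\pi$ afterwards.

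For each $h$, choose *basic policies* $\omega_{h,j}$ whose densities $F_h(\omega_{h,j})$ form a spanner of all the $F_h(\omega)$. Test each one, continued by $\pi^\circ$ from step $h$. Every policy $\omega$ then has coefficients $|c_j|\le2$, independent of $\theta$, such that
$$\mathbb Z_hF_h(\omega)\approx\sum_jc_j\,\nu_h^{\omega_{h,j}} .\tag{E.1}$$

### E.1 One Window

Fix a step $t$, a policy $\omega$ and a function $g(o_{1:t-1})\in[0,1]$. For $\pi$ from $t$, let $G^\pi_h$ be the density of $o_{t:h}$ under $P$ and $\omega\pi$, weighted by $g$. Define $G^\pi_{\theta,h}$ in the same way under $\theta$. In this subsection, $\Xi^\pi_h=\mathbb Z_h(G^\pi_h-G^\pi_{\theta,h})$.

The learner does not see $g$, but the policy does. Let $\langle\pi\rangle$ follow $\omega$ before step $t$, and then follow $\pi$ with probability $g$ and $\pi^\circ$ otherwise. The laws of $o_{t:h}$ under $\langle\pi\rangle$ and $\langle\pi'\rangle$ differ by exactly $G^\pi_h-G^{\pi'}_h$. For $h\le t+\ell$, testing both policies makes this difference agree under $P$ and $\theta$ to within $2\delta$.

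**Lemma E.1.** After $\rm poly$ tests, $\Xi^\pi_h\approx\Xi^{\pi^\circ}_h$ for all $\pi$ from $t$ and all $t\le h\le\min\{t+\ell,H\}$. If $g\equiv1$, then also $\Xi^\pi_h\approx0$.

*Proof.* Put $\Delta_h=\Xi^\pi_h-\Xi^{\pi^\circ}_h$, so that $\Delta_t=0$. For a given $h$, write $\pi_a=(\pi^\circ)^{h,a}$ and $X^\pi_a=G^{\pi^{h,a}}_{h+1}-G^{\pi_a}_{h+1}$. Integrating (C.1) against $g$ gives
$$\Delta_{h+1}=\sum_a\mathbf 1\{\pi(o_{t:h})=a\}\Bigl[\mathbb M_{h,a}\Delta_h+\mathbb R_{h,a}X^\pi_a+\bigl(\Xi^{\pi_a}_{h+1}-\Xi^{\pi^\circ}_{h+1}\bigr)\Bigr].$$
The first terms together have norm at most $\|\Delta_h\|$. Testing every $\langle\pi_a\rangle$ bounds each third term by $2\gamma\delta$.

For the second term, let $X^\pi_a[u]\in U_h$ be the integral of $X^\pi_a$ against a function $u(o_{t:h-1})\in[-1,1]$. Choose a spanner of these vectors over all $(\pi,u)$, and test $\langle\pi^{h,a}\rangle$ for each of its elements. The operator $\mathbb R_{h,a}$ annihilates the corresponding vectors of $\theta$. So $\|\mathbb R_{h,a}X^\pi_a[u]\|$ is at most $4\gamma\delta$ on the spanner, and at most $8D\gamma\delta$ for all $(\pi,u)$.

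As a function of $o_{t:h-1}$, $\mathbb R_{h,a}X^\pi_a$ takes values in a space of dimension at most $D$. Expand it in an Auerbach basis, and take $u$ to be the sign of each coordinate in turn. This gives $\|\mathbb R_{h,a}X^\pi_a\|\le8D^2\gamma\delta$.

Hence $\|\Delta_{h+1}\|\le\|\Delta_h\|+10AD^2\gamma\delta$. If $g\equiv1$, the test of $\langle\pi^\circ\rangle$ also gives $\|\Xi_h^{\pi^\circ}\|\le\gamma\delta$. ∎

### E.2 Two Windows

**Lemma E.2.** Fix $t<h\le\min\{t+2\ell,H\}$. After $\rm poly$ tests, every $\omega$ and every $\pi$ from $t$ satisfy
$$\mathbb Z_hF_h(\omega\pi)\approx\mathbb K^\pi_{t,h}\mathbb Z_tF_t(\omega).$$

*Proof.* We first construct a bounded family $x(\omega,\pi)$ in the span of the densities $F_h$, independent of $\theta$, such that
$$\mathbb K^\pi_{t,h}\mathbb Z_tF_t(\omega)\approx\mathbb Z_hx(\omega,\pi).\tag{E.2}$$
By (E.1), it suffices to approximate $\nu^{\omega\pi}_h$ in this form for each basic policy $\omega$ of step $t$. Fix such an $\omega$ and apply Lemma E.1 to $(t,\omega,g\equiv1)$. If $h\le t+\ell$, then $F_h(\omega\pi)$ works. Otherwise put $t'=t+\ell$ and $\tau=o_{t:t'-1}$.

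**First window.** Consider the vectors $\int g(\tau)G^\pi_{t'}(\tau,\cdot)\,{\rm d}\tau$ over all $\pi$ from $t$ and all $g\in[0,1]$. Choose a spanner $v_i$, attained by pairs $(\pi_i,g_i)$. For almost every $\tau$,
$$G^\pi_{t'}(\tau,\cdot)=\sum_ic^\pi_i(\tau)\,v_i,\qquad\text{with}\quad\int|c^\pi_i|\le4 .$$
The expansion holds because every integral of the left side lies in the span of the $v_i$. The bound follows by taking $g$ to be the indicator of each sign of $c_i^\pi$.

Under $\theta$, let $\beta^\pi$ be the density of $(\tau,s_{t'})$ for $\omega\pi$, and let $\beta_i$ be the density of $s_{t'}$ for $\omega\pi_i$ weighted by $g_i$. Lemma E.1 gives $\beta^\pi\approx\mathbb Z_{t'}G^\pi_{t'}$ and $\beta_i\approx\mathbb Z_{t'}v_i$. Therefore $\beta^\pi\approx\sum_ic^\pi_i\otimes\beta_i$.

Let $\pi[\tau]$ be the policy from $t'$ that continues $\pi$ after $\tau$, and abbreviate $\mathbb K=\mathbb K_{t',h}$. Since Markov operators are contractions,
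$$\nu^{\omega\pi}_h\approx\mathbb K^{\pi^\circ}\nu^{\omega\pi}_{t'}+\sum_i\int c^\pi_i(\tau)\,\bigl(\mathbb K^{\pi[\tau]}-\mathbb K^{\pi^\circ}\bigr)\beta_i\,{\rm d}\tau .\tag{E.3}$$

**Second window.** Apply Lemma E.1 to each $(t',\omega\pi_i,g_i)$, and write $\langle\cdot\rangle_i$ for its switching policies. Integrating out $o_{t':h-1}$ gives, for all $\pi'$ from $t'$,
$$(\mathbb K^{\pi'}-\mathbb K^{\pi^\circ})\beta_i\approx\mathbb Z_h\bigl(F_h(\langle\pi'\rangle_i)-F_h(\langle\pi^\circ\rangle_i)\bigr).$$
For the first term of (E.3), use $\nu_{t'}^{\omega\pi}\approx\mathbb Z_{t'}F_{t'}(\omega\pi)$, then (E.1), then the tests of the basic policies:
$$\mathbb K^{\pi^\circ}\nu^{\omega\pi}_{t'}\approx\sum_jc_j\,\mathbb K^{\pi^\circ}\nu_{t'}^{\omega_{t',j}}\approx\mathbb Z_h\sum_jc_jF_h(\omega_{t',j}\pi^\circ).$$
Substituting both displays into (E.3) proves (E.2).

**Replacing $x$ by $F_h$.** Choose a spanner of the vectors $F_h(\omega\pi)-x(\omega,\pi)$, and test $\omega\pi$ for each of its elements. For a tested pair,
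$$\mathbb Z_hF_h(\omega\pi)\approx\nu^{\omega\pi}_h=\mathbb K^\pi_{t,h}\nu^\omega_t\approx\mathbb K^\pi_{t,h}\mathbb Z_tF_t(\omega)\approx\mathbb Z_hx(\omega,\pi).$$
By linearity, $\mathbb Z_hF_h(\omega\pi)\approx\mathbb Z_hx(\omega,\pi)$ for all pairs. Together with (E.2), this proves the lemma. ∎

### E.3 Coverage

Let $\bar\omega_h$ be the uniform mixture of the basic policies of step $h$, and let $\bar\nu_h$ be its state density under $\theta$. Put $C=2Dd_{\rm s}^m$.

**Lemma E.3.** After the tests of Lemma E.2 for all $(t,h)$, every policy satisfies
$$\|(\nu^\pi_h-C\bar\nu_h)_+\|\le{\rm poly}\cdot d_{\rm s}^m\gamma\delta .$$

*Proof.* Cut the episode into segments that begin at the steps $t_j=1+2\ell j$. Call a policy *forgetful* if each action depends only on observations from the current segment.

For a forgetful $\pi'$, start from $\mathbb Z_1F_1=\mu$ and apply Lemma E.2 to successive segments. The errors add because each $\mathbb K$ is a contraction, so $\nu^{\pi'}_h\approx\mathbb Z_hF_h(\pi')$. By (E.1),
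$$\|(\nu_h^{\pi'}-2D\bar\nu_h)_+\|\le{\rm poly}\cdot\gamma\delta .$$
By convexity this also holds for mixtures of forgetful policies. It remains to find such a mixture with $\nu^\pi_h\le d_{\rm s}^m\nu^{\pi'}_h$. The mixture may depend on $\theta$, since it is used only in the analysis.

Let $\pi'$ agree with $\pi$ on the first segment. At each $t_j$ with $j\ge1$, it guesses an index $i\in[d_{\rm s}]$ uniformly. It draws a fictitious history from the law of $o_{1:t_j-1}$ under $(\theta,\pi)$ given $i_{t_j}=i$, or an arbitrary history if this event has probability zero. Throughout the segment it acts as $\pi$ would after that history.

Given the latent index, $s_{t_j}$ is independent of the past. So, given that the index and the guess both equal $i$, the segment has the same law as under $\pi$ given $i_{t_j}=i$. The guess is right with probability $1/d_{\rm s}$. Also, the law of $i_{t_j}$ is the image of the law of $(s_{t_j-1},a_{t_j-1})$ under a fixed kernel.

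By induction on $j$, the law of $(s_h,a_h)$ in segment $j$ under $\pi$ is at most $d_{\rm s}^j$ times its law under $\pi'$. Since $j\le m$, the lemma follows. ∎

### E.4 Backward Recursion

Let $\sigma^\circ=(a^\circ,\pi^\circ)$. For a plan $\sigma$ at $h\in\{0,\dots,H\}$, define
$$Q^\sigma_h(s)=\mathbb E_\theta[Y_h\mid s_h=s,\sigma]-\mathbb E_\theta[Y_h\mid s_h=s,\sigma^\circ].$$
For $\pi'$ from $h$, let $\pi'[o]$ be the plan it follows when $o_h=o$, and put $\Delta r(o)=r(o,\pi'(o))-r(o,a^\circ)$. Then $Q_H=0$ and
$$Q^{(a,\pi')}_{h-1}(s)=Q^{(a,\pi^\circ)}_{h-1}(s)+\mathbb E_\theta\bigl[\Delta r(o_h)+Q_h^{\pi'[o_h]}(s_h)\bigm|s_{h-1}=s,\,a\bigr].\tag{E.4}$$

**Observable counterparts.** We define three functions under $P$. A superscript $\theta$ denotes the same functions under $\theta$.

- $\Phi_h(\sigma)$ is the density of $o_h$ weighted by $Y_h$ under $\bar\omega_h$ followed by $\sigma$, minus the same density for $\sigma^\circ$.
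- $\Psi_{h,a}(\sigma)$ is the density of $(o_{h-1},o_h)$ weighted by $Y_h$ under $\bar\omega_{h-1}$, then $a$, then $\sigma$, minus the same density for $\sigma^\circ$.
- $\rho_{h,a}$ is the density of $(o_{h-1},o_h)$ under $\bar\omega_{h-1}$ and then $a$.

At step $0$ there is no roll-in, $\bar\nu_0=1$, and only $\Phi_0$ is defined. Conditioning on $o_h$ gives
$$\Phi_{h-1}(a,\pi')=\Phi_{h-1}(a,\pi^\circ)+\int\bigl[\rho_{h,a}(\cdot,o)\,\Delta r(o)+\Psi_{h,a}(\pi'[o])(\cdot,o)\bigr]{\rm d}o.\tag{E.5}$$

By Lemma C.1(b), the vectors $(\Phi_h(\sigma),(\Psi_{h,a}(\sigma))_a)$ lie in a space of dimension at most $(A+1)D$. Choose a spanner, with plans $\sigma_{h,i}$ and coefficients $c_{h,i}(\sigma)$.

The resulting expansion of $\Psi_{h,a}(\sigma)$ holds outside one null set for all $\sigma$, so it may be substituted into (E.5). Indeed, each $\Psi_{h,a}(\sigma)$ is a pointwise linear combination of finitely many fixed functions, one for each component of $P$, action $a_h$ and latent index $i_{h+1}$.

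**Tests.** Let $u(o_{h-1},o_h)$ be an Auerbach coordinate function of $U_h'$. After $\bar\omega_{h-1}$ and $a$, follow $\sigma$ with probability $(1\pm u)/2$ and $\sigma^\circ$ otherwise. The expected values of $Y_h$ under these two mixing policies differ by $\int u\,\Psi_{h,a}(\sigma)$. Testing both for every $u$ gives
$$\|\Psi^\theta_{h,a}(\sigma)-\Psi_{h,a}(\sigma)\|\le2HD\delta .$$
The same device, with $U_h''$, applies to $\Phi_h(\sigma)$. We use it for every $\Psi_{h,a}(\sigma_{h,i})$, $\Phi_h(\sigma_{h,i})$ and $\Phi_h(a,\pi^\circ)$. We also test $\pi^\circ$ and the policies that define $\rho_{h,a}$. This completes $\mathcal D(P)$, which has $\rm poly$ elements.

**Residuals.** Put $\hat Q^\sigma_h=\sum_ic_{h,i}(\sigma)Q_h^{\sigma_{h,i}}$ and
$$e^{(a,\pi')}_{h-1}(s)=\hat Q^{(a,\pi')}_{h-1}(s)-Q^{(a,\pi^\circ)}_{h-1}(s)-\mathbb E_\theta\bigl[\Delta r(o_h)+\hat Q_h^{\pi'[o_h]}(s_h)\bigm|s_{h-1}=s,\,a\bigr].$$
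These residuals are bounded by some $M={\rm poly}$. By the backward rule, $\bar\nu_{h-1}e^{(a,\pi')}_{h-1}$ is the image under $\mathbb Z_{h-1}$ of
$$\sum_jc_{h-1,j}(a,\pi')\,\Phi^\theta_{h-1}(\sigma_{h-1,j})-\Phi^\theta_{h-1}(a,\pi^\circ)-\int\Bigl[\rho^\theta_{h,a}(\cdot,o)\,\Delta r(o)+\sum_ic_{h,i}(\pi'[o])\,\Psi^\theta_{h,a}(\sigma_{h,i})(\cdot,o)\Bigr]{\rm d}o .$$

Without the superscripts $\theta$, this expression vanishes by (E.5). We may therefore replace each function in it by the difference between its versions under $\theta$ and $P$. All these differences were tested, and all their coefficients are bounded by two.

Let $f_{h-1}$ be twice the sum of the absolute values of their images under $\mathbb Z_{h-1}$, summed over $a$ and integrated over $o$ where applicable. This function does not depend on the plan, and for every plan $\sigma$,
$$\bar\nu_{h-1}\,|e^\sigma_{h-1}|\le f_{h-1}\ \text{ almost everywhere},\qquad\|f_{h-1}\|\le{\rm poly}\cdot\gamma\delta .$$

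**Conclusion.** Fix a policy $\pi$, and let $\sigma_h$ be the random plan that it follows at step $h$, with $\sigma_0=(a^\circ,\pi)$. Subtracting (E.4) from the definition of the residual and telescoping gives
$$\hat Q_0^{\sigma_0}-Q_0^{\sigma_0}=\sum_{h=0}^{H-1}\mathbb E_{\theta,\pi}\bigl[e_h^{\sigma_h}(s_h)\bigr].$$
We read $f_h/\bar\nu_h$ as $\infty$ where $\bar\nu_h=0$. By Lemma E.3, each summand is at most
$$\int\nu^\pi_h\min\{M,\ f_h/\bar\nu_h\}\le C\|f_h\|+M\|(\nu^\pi_h-C\bar\nu_h)_+\|\le{\rm poly}\cdot d_{\rm s}^m\gamma\delta$$
in absolute value.

Finally, $Q_0^{\sigma_0}=J(\theta,\pi)-J(\theta,\pi^\circ)$. The tests at step $0$ give $\hat Q_0^{\sigma_0}\approx\Phi_0(\sigma_0)=J(P,\pi)-J(P,\pi^\circ)$. The test of $\pi^\circ$ gives $|J(\theta,\pi^\circ)-J(P,\pi^\circ)|\le H\delta$. Combining these facts proves Lemma 4.6. ∎
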